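# Optimal Layered Synthesis of Gaussian Vectors from Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several terminals must jointly output i.i.d. copies of a nondegenerate Gaussian vector, with vanishing total variation error and without communicating. Each has unlimited private noise and sees a subset of a family of independent, rate-limited sources. Chosen sources may also be required to stay hidden from, that is, independent of, chosen outputs. We determine the rate region for every covariance matrix, access pattern and set of hiding requirements. The region is given by log-determinant inequalities over decompositions of the covariance into one layer per subset of sources. It is achieved by polynomial-size codes that add products of Bernoulli signs to Gaussian noise. Outside it, the total error at block length $N$ is at least $1-e^{-cN}$. Products across different sources never lower the rates when nothing is hidden, and can be indispensable otherwise. For layered latent Gaussian trees with no dominant branch, we find the optimal rates per layer explicitly. The same converse determines the quadratic Gaussian multiple description region without excess sum rate, for any number of descriptions and a distortion constraint on every subset.

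## I. Introduction

Suppose that the components of a Gaussian vector must be generated at separate terminals. Private noise is free, but all dependence between terminals has to come from shared random bits. If one string of bits is shared by everyone, the least rate is Wyner's common information [2]. A structured generative model instead has many random inputs, and each input reaches only some of the outputs.

Moharrer, Wei, Amariucai and Deng [1] studied such a model for latent Gaussian trees. Their scheme works layer by layer, multiplying Gaussian codewords by Bernoulli sign codewords and adding noise. They obtain achievable rates, argue that the signs reduce these rates, and state that they claim no converse. This leaves three questions. Which rates are necessary when there are many inputs? Can any scheme beat a layered Gaussian one? What do the signs contribute?

We answer these questions for independent inputs with an arbitrary access pattern. The covariance need not come from a tree.

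### A. Motivating Case Study

Let $X_1,X_2,X_3$ be the leaves of a latent Gaussian star, with unit variances and common correlation $\rho>0$. One source seen by all three terminals needs rate $\frac12\log\frac{1+2\rho}{1-\rho}$ [6].

Now suppose that each pair of terminals shares its own source. A natural scheme gives each pair a common Gaussian codeword of variance $\rho$. Every terminal adds its two codewords and private noise of variance $1-2\rho$. For $\rho<1/2$ this works with total rate

$$
\frac12\log\frac{(1+2\rho)(1-\rho)^2}{(1-2\rho)^3}. \tag{1}
$$

At $\rho=1/4$ this is about $1.38$ bits, against $0.5$ bit for a single source.

A terminal could also multiply one codeword by signs taken from its other source, as in [1], or apply any other function to its two inputs. We will show that no such scheme improves on (1), and that below (1) the error tends to one exponentially fast. The conclusion changes when a source must be independent of an output. Products across sources can then be necessary, and they are the only nonlinear operation needed.

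### B. Related Works

Synthesis from one common source goes back to Wyner [2], Han and Verdú [3] and Cuff [4]. Steinberg [5] treated independent inputs to a fixed multiple-access channel. Gaussian common information is evaluated in [6]–[8], and Yu [9] recently determined its exact-generation version for a Gaussian pair.

Two works are closest to ours. For finite alphabets, Kurri, Prabhakaran and Sarwate [10] characterize the rates of independent sources with an arbitrary access pattern, in their oblivious-coordinator model. Their answer is an optimization over auxiliary random variables. Kela, von Prillwitz, Åberg, Chaves and Gross [11] show that a covariance matrix generated by independent latent variables splits into one positive semidefinite term per variable. They do not consider rates. Their decomposition is the order-one case of our layerings.

Our converse combines the Hoeffding (Efron–Stein) decomposition [12], [13] with the convexity argument by which Erdős [14] found complete boxes in dense hypergraphs. The box plays the role that wringing plays in Ahlswede's theorem on two descriptions without excess rate [15].

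Ozarow [16] solved the Gaussian problem with two descriptions. For more descriptions, known results include inner and outer bounds [17], exact results under individual and central constraints [18], [19], and approximations under symmetric constraints [20]. Codebooks indexed by subsets of messages appear in [17]. We know of no earlier characterization of the case without excess rate in which every subset is constrained.

### C. Contributions

- We determine the rate region for synthesizing a nondegenerate Gaussian vector from independent sources, under any access pattern and any hiding requirements. The converse is exponentially strong and applies to all codes (Theorem 1).
- We achieve the region with polynomially many products of input signs. No exponentially large codebook is stored (Theorem 1).
- We show that one additive layer per source is optimal when nothing is hidden (Theorem 2). With hiding, products across any given number of sources can be necessary (Example 1).
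- We find the optimal rates per layer for latent trees whose leaves are at equal depth and which have no dominant branch (Theorem 3).
- We determine the vector Gaussian multiple description region for asymptotically independent descriptions. This includes every instance without excess sum rate (Theorem 4).

### D. Paper Organization

Section II defines the problem. Section III introduces layered channels and sign codes. Section IV gives the rate regions, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. The signal model

The target is $X=(X_1,\dots,X_n)\sim p=\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. Terminal $i$ is responsible for $X_i$, which may be a vector, and $d$ is the total dimension. For a set $T$ of terminals, the subscript $T$ selects the corresponding rows, marginal or principal submatrix. We write $|M|$ for the determinant of a matrix and $\|M\|$ for its operator norm. Logarithms are natural.

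There are $m$ sources, and terminal $i$ sees those in $V_i\subseteq[m]=\{1,\dots,m\}$. A *code* of length $N$ with rates $R\in[0,\infty)^m$ consists of mutually independent variables $W_1,\dots,W_m,Z_1,\dots,Z_n$ and measurable maps

$$
\mathbf X_i=f_i(W_{V_i},Z_i).
$$

The source $W_j$ takes at most $e^{NR_j}$ values and need not be uniform. The private noise $Z_i$ is unrestricted. The outputs form a $d\times N$ matrix $\mathbf X$, and $q$ denotes the law induced by the code. Put $R(A)=\sum_{j\in A}R_j$.

A code has *order $k$* if its maps have the form

$$
\mathbf X_i=\sum_{S\subseteq V_i,\ |S|\le k}f_{i,S}(W_S)+h_i(Z_i).
$$

Superposition of separate codewords has order one. A codeword from one source multiplied by signs from another has order two. A general code need not have this form for any $k$.

### B. Synthesis Approach Formulation

A *requirement* is a pair $(J,T)$, where $J$ is a set of sources and $T$ is a nonempty set of terminals. It asks that $\mathbf X_T$ have the target law and be independent of $W_J$.

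Fix a family $\mathcal P$ of requirements containing $(\emptyset,[n])$. The error of a code is

$$
\varepsilon=\sum_{(J,T)\in\mathcal P}\big\|q_{W_J\mathbf X_T}-q_{W_J}\times p_T^{N}\big\|_{TV}, \tag{2}
$$

where total variation takes values in $[0,1]$. If $\mathcal P=\{(\emptyset,[n])\}$, we say that *nothing is hidden*, and (2) is the usual synthesis error.

The rates $R$ are *achievable* if, for every $\eta>0$, there are codes with rates $R_j+\eta$ whose error tends to zero as $N\to\infty$.

## III. Mutual Information of Layered Channels with Sign Products

### A. Layerings

A *layering* of $\Sigma$ is a decomposition

$$
\Sigma=D+\sum_{\emptyset\ne S\subseteq[m]}K_S \tag{3}
$$

with the following properties:

- $D\succ0$ is block diagonal over the terminals.
- $K_S\succeq0$, and the rows and columns of terminal $i$ in $K_S$ vanish unless $S\subseteq V_i$.

It has *order $k$* if $K_S=0$ whenever $|S|>k$. For $A\subseteq[m]$, define

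$$
\Sigma^A=\Sigma-\sum_{\emptyset\neq S\subseteq A}K_S,
\qquad
\mathcal I(A,T)=\frac12\log\frac{|\Sigma_T|}{|\Sigma^A_T|}. \tag{4}
$$

A layering describes the channel $X=\sum_SU_S+Z$, with independent $U_S\sim\mathcal N(0,K_S)$ and $Z\sim\mathcal N(0,D)$. The quantity $\mathcal I(A,T)$ is the mutual information between $X_T$ and the layers $U_S$ with $S\subseteq A$. It is a convex function of the layering. We abbreviate $\mathcal I(A)=\mathcal I(A,[n])$.

In this notation, Wyner's common information is

$$
C(\Sigma)=\min\Big\{\tfrac12\log\frac{|\Sigma|}{|D|}:\ D\text{ block diagonal},\ 0\prec D\preceq\Sigma\Big\}.
$$

### B. Sign codes

In a *sign code*, each $W_j$ is a string of independent fair signs, and

$$
\mathbf X=\sum_SK_S^{1/2}\,\mathbf G_S(W_S)+\mathbf Z. \tag{5}
$$

Each entry of the $d\times N$ matrix $\mathbf G_S$ is a linear combination of products of signs from $W_S$. The columns of $\mathbf Z$ are i.i.d. $\mathcal N(0,D)$. The support conditions on $K_S$ and $D$ ensure that each terminal can compute its own rows.

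## IV. Optimal Rate Regions for Layered Synthesis

### A. The general case

Let $\mathcal R$ be the set of rates for which some layering satisfies

$$
R(A\setminus J)\ \ge\ \mathcal I(A,T)
\qquad\text{for all }(J,T)\in\mathcal P\text{ and }J\subseteq A\subseteq[m]. \tag{6}
$$

Define $\mathcal R_k$ in the same way using layerings of order $k$. These sets are convex. They are also closed, because layerings are bounded and (6) gives $|D|\ge e^{-2R([m])}|\Sigma|$.

Our main result is proved in Appendices A and B.

**Theorem 1.** *Let $\Sigma\succ0$, and let the access sets and requirements be arbitrary.*

1. *Every $R\in\mathcal R$ is achievable by sign codes that use $O(N^4)$ products.*
2. *If $R\notin\mathcal R$, there are $c>0$ and $N_0$ such that every code of length $N\ge N_0$ with rates $R_j+c$ has $\varepsilon\ge1-e^{-cN}$.*
3. *Both statements hold for codes of order $k$, with $\mathcal R_k$ in place of $\mathcal R$.*

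**Example 1.** Let every terminal see every source, and let $\Sigma$ not be block diagonal. Fix $2\le k\le m$ and hide every set of $k-1$ sources from the whole output. Taking $A=J$ in (6) forces $K_S=0$ for $|S|<k$, so $\mathcal R_{k-1}$ is empty. A single layer with $|S|=k$ satisfies (6) at large rates. Thus order $k$ is necessary and sufficient for synthesis at finite rates.

**Example 2.** Two terminals with unit variances and correlation $\rho\in(0,1)$ both see $W_1$ and $W_2$. Hide $W_2$ from $X_1$, as is required of the common randomness in channel synthesis [4].

For order one, $K_{\{2\}}$ must vanish on terminal 1. Then $\Sigma^{\{1\}}$ is diagonal, and $R_1\ge C(\Sigma)$.

For order two, take the single layer $K_{\{1,2\}}=(a,b)^{\mathsf T}(a,b)$, with $ab=\rho$ and $\rho<a<1$. It achieves

$$
R_1\ge\frac12\log\frac1{1-a^2},\qquad
R_1+R_2\ge\frac12\log\frac{1-\rho^2}{(1-a^2)(1-b^2)}.
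$$

Sign products therefore bring $R_1$ arbitrarily close to $I(X_1;X_2)<C(\Sigma)$.

**Remark 1.** At the output layer of [1], all terminals see a Gaussian index of rate $R_Y$ and a sign index of rate $R_B$. If nothing is hidden, Theorem 1 gives the region $R_Y+R_B\ge C(\Sigma)$. The proof in [1, App. D] also asks that the sign index be independent of the whole output. With that requirement, the region is $R_Y\ge C(\Sigma)$. Signs can therefore bring $R_Y$ below the common information only if that requirement is dropped.

### B. The case where nothing is hidden

Here the exponentially many layers reduce to $m$. The proof is in Appendix C.

**Theorem 2.** *If nothing is hidden, then $\mathcal R=\mathcal R_1$. That is, $R$ is achievable if and only if some layering $\Sigma=D+\sum_jK_j$ of order one satisfies*

$$
R(A)\ge\frac12\log\frac{|\Sigma|}{|\Sigma-\sum_{j\in A}K_j|}\qquad\text{for all }A\subseteq[m]. \tag{7}
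$$

*Moreover, for $\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}=0$,*

$$
\inf_{R\in\mathcal R}\sum_j\lambda_jR_j=\inf\sum_{j=1}^m(\lambda_j-\lambda_{j+1})\,\mathcal I([j]), \tag{8}
$$

*where the second infimum is over layerings of order one.*

The right side of (8) is a convex program of size polynomial in $m$ and $d$.

In the case study, each of the three matrices $K_j$ has off-diagonal entry $\rho$, and hence trace at least $2\rho$. Thus $\operatorname{tr}D\le3(1-2\rho)$. For $\rho<1/2$ this gives $|D|\le(1-2\rho)^3$, so (1) is optimal. For $\rho\ge1/2$, no finite rates suffice.

### C. The case of a layered latent tree

Consider a rooted Gaussian tree with unit variances and edge correlations of absolute value less than one. The observables are the leaves and form layer $0$. The hidden variables $Y^{(l)}$ form layers $l=1,\dots,L$, and the children of a node in layer $l$ lie in layer $l-1$.

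Each hidden node owns an independent source, seen by the leaves below it. Let $r_l$ be the total rate of the sources in layer $l$.

For a node $u$ with parent $v$, let $X_{\downarrow u}$ be the leaves at or below $u$, and put

$$
\sigma_u=\big(e^{2I(Y_v;X_{\downarrow u})}-1\big)^{1/2}.
$$

The tree has *no dominant branch* if $2\max_u\sigma_u\le\sum_u\sigma_u$ over the children of every hidden node. The next theorem is proved in Appendix D.

**Theorem 3.** *Suppose that the tree has no dominant branch and that nothing is hidden. The totals $(r_1,\dots,r_L)$ can be divided within the layers into achievable rates if and only if*

$$
\sum_{l=k}^Lr_l\ \ge\ I(Y^{(k)};X),\qquad k=1,\dots,L. \tag{9}
$$

In particular, the least total rate over all layers is $I(Y^{(1)};X)$, the quantity computed in [1, Thm. 2].

### D. The reversed case: multiple descriptions

Now let an encoder, possibly randomized, observe $\mathbf X\sim p^N$ and produce descriptions $W_1,\dots,W_m$. Description $j$ takes at most $e^{N(R_j+o(1))}$ values. For a matrix $M$ with $N$ columns, write

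$$
\langle M\rangle=MM^{\mathsf T}/N.
$$

For each nonempty $A\subseteq[m]$, a decoder $g_A$ must satisfy

$$
E\langle\mathbf X-g_A(W_A)\rangle\preceq\Delta_A+o(1)\,\mathrm{Id},
$$

where $\Delta_A\succeq0$ is given. Call the descriptions *asymptotically independent* if $\sum_jH(W_j)-H(W_{[m]})=o(N)$.

In this subsection, layerings refer to one terminal that sees all sources, so there are no support conditions. The proof of the next theorem is in Appendix E.

**Theorem 4.** *The tuple $(R,\Delta)$ is achievable with asymptotically independent descriptions if and only if some layering satisfies*

$$
\Sigma^A\preceq\Delta_A\quad\text{and}\quad R(A)\ge\mathcal I(A)\qquad\text{for all nonempty }A. \tag{10}
$$

*For a scalar source of variance one, this is equivalent to the existence of $k_1,\dots,k_m\ge0$ with*

$$
1-\Delta_A\ \le\ \sum_{j\in A}k_j\ \le\ 1-e^{-2R(A)}\qquad\text{for all nonempty }A. \tag{11}
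$$

*Suppose there is no excess sum rate, meaning $0\prec\Delta_{[m]}\preceq\Sigma$ and $R([m])=\frac12\log(|\Sigma|/|\Delta_{[m]}|)$. Then these conditions characterize achievability by arbitrary descriptions.*

For two scalar descriptions without excess rate, (11) gives $\Delta_j\ge e^{-2R_j}$ and $\Delta_1+\Delta_2\ge1+\Delta_{12}$, in agreement with [16]. For three descriptions it also constrains overlapping decoders. For example,

$$
\Delta_{12}+\Delta_{23}\ge e^{-2R_2}+\Delta_{123}.
$$

## V. Conclusion

With independent sources and no communication, layered Gaussian channels attain the whole synthesis region of every nondegenerate Gaussian vector. Sums of sign products implement these channels at polynomial size. Products across sources enlarge the region only when some source must be hidden from some output.

Independence, exact or asymptotic, is essential to our converse. We do not determine the region for networks that forward dependent messages, or the general multiple description region with excess rate. We also do not find the best exponent in Theorem 1.

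## Appendix A: Proof of Theorem 1, Achievability

Fix a layering satisfying (6), and fix $\eta>0$. Let $W_j$ consist of $\lfloor N(R_j+\eta)/\log2\rfloor$ fair signs. It then takes at least $\frac12e^{N(R_j+\eta)}$ values.

**Step 1: Gaussian codewords.** For each $S$ and $w_S$, let $\mathbf U_S(w_S)$ have i.i.d. $\mathcal N(0,K_S)$ columns. Assume that the codebooks for different $S$ are independent, and that the codewords within each codebook are pairwise independent. Put

$$
\mu_A(w)=\sum_{\emptyset\ne S\subseteq A}\mathbf U_S(w_S),\qquad \mathbf X=\mu_{[m]}(W)+\mathbf Z.
$$

We show that the expected error vanishes, using the truncated second moment method of soft covering [4].

Fix $(J,T)\in\mathcal P$ and a value $w_J$, and restrict all matrices to $T$. Inequality (6) with $A=J$ shows that the layers with $S\subseteq J$ vanish on $T$. Let $\varphi_\Gamma$ be the density of $\mathcal N(0,\Gamma)^N$, and define

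$$
\ell_A(x,w)=\frac{\varphi_{\Sigma_T^A}(x-\mu_A(w))}{\varphi_{\Sigma_T}(x)},\qquad
t_A=e^{N(\mathcal I(A,T)+\eta/2)}.
$$

Write $\ell=\ell_{[m]}$. Given $w_J$ and the codebooks, the density of $\mathbf X_T$ with respect to $p_T^N$ is $\operatorname{avg}_w\ell(x,w)$. The average runs over all $w$ extending $w_J$. Gaussian convolution gives

$$
E\big[\ell(x,w)\,\big|\,\mathbf U_S(w_S),\,S\subseteq A\big]=\ell_A(x,w),\qquad E\,\ell_A(x,w)=1. \tag{12}
$$

Let $\bar\ell=\ell\cdot\mathbf 1\{\ell_A\le t_A\text{ for all }A\supseteq J\}$, and let $\delta_N=\int E(\ell-\bar\ell)\,dp_T^N$. This is the probability that some $\ell_A$ exceeds $t_A$ when $x=\mu_{[m]}(w)+\mathbf Z$. Under that law, $\log\ell_A$ is a sum of $N$ i.i.d. terms of mean $\mathcal I(A,T)$. Hence $\delta_N\to0$.

Fix $x$, and suppose that $w$ and $w'$ agree exactly on $A\supseteq J$. Given the shared codewords, which are those with $S\subseteq A$, the variables $\bar\ell(x,w)$ and $\bar\ell(x,w')$ are independent. By (12), each has conditional mean at most $\min(\ell_A,t_A)$. Thus

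$$
E\,\bar\ell(x,w)\bar\ell(x,w')\le t_A.
$$

If $A=J$, the shared codewords vanish, so the two variables are independent. If $A\ne J$, the fraction of pairs that agree on $A$ is at most $2^me^{-N(R(A\setminus J)+\eta)}$. By (6),

$$
\operatorname{Var}\big(\operatorname{avg}_w\bar\ell(x,w)\big)\le4^me^{-N\eta/2}.
$$

It follows that

$$
\int E\,\big|\operatorname{avg}_w\ell(x,w)-1\big|\,dp_T^N(x)\le2\delta_N+2^me^{-N\eta/4}.
$$

This bound does not depend on $w_J$. Summing over $\mathcal P$ gives $E\varepsilon\to0$.

**Step 2: sign products.** Form a random monomial in $w_S$ by multiplying a uniformly random subset of its signs and one further fair sign. Its values at two distinct points are independent fair signs. This is the usual affine hash family [21].

Let every entry of every $\mathbf G_S$ be $N^{-3/2}$ times a sum of $N^3$ such monomials, all chosen independently. The matrices $\mathbf G_S(w_S)$ have i.i.d. entries. They are pairwise independent in $w_S$ and independent across $S$.

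The mean central limit theorem [22] states that a normalized sum of $M$ fair signs can be coupled to a standard normal variable with mean absolute difference $O(M^{-1/2})$. Apply this coupling to every entry of every $\mathbf G_S(w_S)$, using fresh randomness each time. After multiplication by $K_S^{1/2}$, the resulting Gaussian matrices satisfy the assumptions of Step 1.

Given $W$, the sign code and the coupled Gaussian code have Gaussian outputs with the same covariance. The total variation distance between them is at most a constant times the entrywise $\ell^1$ distance between their means. That distance has expectation $O(N\cdot N^{-3/2})$.

The expected error of the sign code therefore vanishes, and so does the error for some fixed choice of monomials. The code uses $O(N^4)$ products. It has order $k$ if the layering does. ∎

## Appendix B: Proof of Theorem 1, Converse

A code with error close to one behaves correctly only on a small event, and conditioning on that event destroys independence. We restore independence by finding a finite product set inside the event.

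**Lemma 1.** *Fix $T$, $r\ge0$, $\eta>0$ and $\kappa>0$. For every sufficiently small $\gamma>0$ and all large $N$, uniformly in the matrix $\mu$, the set of $x$ satisfying*

$$
\|\langle x\rangle-\Sigma_T\|\le\gamma,\qquad
\operatorname{tr}\langle x-\mu\rangle\le\kappa,\qquad
|\langle x-\mu\rangle|\le e^{-2r}|\Sigma_T|-\eta \tag{13}
$$

*has $p_T^N$-probability at most $e^{-N(r+\gamma)}$.*

*Proof.* The matrices $M\succeq0$ with $\operatorname{tr}M\le\kappa$ and $|M|\le e^{-2r}|\Sigma_T|-\eta$ form a compact set. Cover it by finitely many open sets $\{M\prec\Gamma\}$, with $\Gamma\succ0$ and $|\Gamma|\le e^{-2r}|\Sigma_T|-\eta/2$.

On $\{x:\langle x-\mu\rangle\prec\Gamma\}$ we have $\varphi_\Gamma(x-\mu)\ge|2\pi e\Gamma|^{-N/2}$. This set therefore has volume at most $|2\pi e\Gamma|^{N/2}$. The first condition in (13) gives

$$
\varphi_{\Sigma_T}(x)\le|2\pi e\Sigma_T|^{-N/2}\exp\big(\tfrac12N\gamma\operatorname{tr}\Sigma_T^{-1}\big).
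$$

Multiply the two bounds and sum over the cover. Each ratio $|\Gamma|/|\Sigma_T|$ is strictly below $e^{-2r}$, so the claim follows for small $\gamma$. ∎

Write $\omega=(W_1,\dots,W_m,Z_1,\dots,Z_n)$, with coordinates indexed by $[m+n]$, and write $\mathbf X=F(\omega)$. A *box* of side $s$ is a choice of values $\omega_j^1,\dots,\omega_j^s$ for each coordinate $j$, with repetitions allowed. Its points are

$$
\omega^a=(\omega_j^{a_j})_j,\qquad a\in[s]^{m+n}.
$$

Put $F^a=F(\omega^a)$. For $A\subseteq[m]$, let $F_A^a$ be the average of $F^b$ over all $b$ with $b_A=a_A$. Define

$$
\hat\Sigma=\operatorname{avg}_a\langle F^a\rangle,\qquad
\hat\Sigma^A=\operatorname{avg}_a\langle F^a-F^a_A\rangle.
$$

For fixed $R$, call the box *$\eta$-good* if $\|\hat\Sigma-\Sigma\|\le\eta$ and

$$
|\hat\Sigma^A_T|\ge e^{-2R(A\setminus J)}|\Sigma_T|-\eta
\qquad\text{for all }(J,T)\in\mathcal P\text{ and }A\supseteq J. \tag{14}
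$$

**Lemma 2.** *For every $R$ and $\eta>0$, there are $c>0$ and $N_0$ with the following property. Consider a code of length $N\ge N_0$ with rates $R_j+c$. Let $G$ be an event such that $q(G)\ge e^{-cN}$ and*

$$
q\big(G\cap\{(W_J,\mathbf X_T)\in\mathcal E\}\big)\le e^{cN}(q_{W_J}\times p_T^N)(\mathcal E) \tag{15}
$$

*for all $(J,T)\in\mathcal P$ and all measurable $\mathcal E$. Then some $\eta$-good box has all its points in $G$.*

*Proof.* Put $\kappa=4(\operatorname{tr}\Sigma+d)$. Choose $\gamma\le\min(\eta,1)$ so that Lemma 1 holds, with $\eta/2$ in place of $\eta$, for every $T$ and $r=R(A\setminus J)$ occurring in (14). The side $s$ will depend only on $\eta,\kappa,d,m,n$. The constant $c$ is chosen last.

*Boxes inside the event.* Let

$$
G'=G\cap\{\|\langle\mathbf X\rangle-\Sigma\|\le\gamma\}.
$$

By the Chernoff bound, the second event fails with $p^N$-probability at most $e^{-c_1N}$, for some $c_1>0$ and all large $N$. By (15), $q(G\setminus G')\le e^{(c-c_1)N}$. For $c<c_1/2$ and large $N$, we get $q(G')\ge\frac12e^{-cN}$.

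Draw all the values $\omega_j^1,\dots,\omega_j^s$ independently from their marginals. Then

$$
\Pr(\text{all points lie in }G')\ge q(G')^{s^{m+n}}. \tag{16}
$$

To see this, replicate one coordinate at a time. Each replication replaces a conditional probability $h$ by $h^s$, and $Eh^s\ge(Eh)^s$.

*No point is predicted too well.* Fix $a$, a requirement $(J,T)$ and a set $A\supseteq J$. Let $\tilde F_A^a$ be the average of $F^b$ over those $b$ with $b_A=a_A$ and $b_j\ne a_j$ for every $j\in[m+n]\setminus A$.

Condition on all the values $\omega_j^t$ with $t\ne a_j$. The point $\omega^a$ still has law $q$. Also, $\tilde F_A^a=\mu(\omega^a_A)$ for a function $\mu$ that is now fixed.

Let $\mathcal E$ consist of the pairs $(w_J,x)$ for which some $w_{A\setminus J}$ makes (13) hold, with center $\mu(w_A)_T$, rate $r=R(A\setminus J)$ and slack $\eta/2$. There are at most $e^{N(r+mc)}$ values of $w_{A\setminus J}$. Lemma 1 and (15) show that the event

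$$
\omega^a\in G\quad\text{and}\quad(\omega^a_J,F^a_T)\in\mathcal E \tag{17}
$$

has probability at most $e^{-N(\gamma-(m+1)c)}$.

The number of choices of $(a,A,J,T)$ does not depend on $N$. Choose $c$ so that also $c(s^{m+n}+m+1)<\gamma$. For large $N$, the lower bound (16) then exceeds the total probability of the events (17). Hence some box lies in $G'$ and avoids all these events.

*This box is good.* Every point has $\|\langle F^a\rangle-\Sigma\|\le\gamma$, so $\|\hat\Sigma-\Sigma\|\le\eta$. Every point also has $\operatorname{tr}\langle F^a\rangle\le\kappa/4$, and therefore $\operatorname{tr}\langle F^a-\tilde F^a_A\rangle\le\kappa$.

The first two conditions in (13) thus hold, so the third must fail:

$$
\big|\langle F^a-\tilde F_A^a\rangle_T\big|>e^{-2R(A\setminus J)}|\Sigma_T|-\eta/2\qquad\text{for every }a.
$$

The average of these matrices over $a$ satisfies the same lower bound, by log-concavity of the determinant.

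Finally, $\tilde F^a_A$ omits at most a fraction $(m+n)/s$ of the terms in $F^a_A$. Thus

$$
\|F^a_A-\tilde F^a_A\|_{\mathrm{Frob}}\le\frac{m+n}{s}\sqrt{\kappa N}.
$$

Replacing $\tilde F_A^a$ by $F_A^a$ changes the determinant of the average by $O(1/s)$, uniformly in $N$. Taking $s$ large gives (14). ∎

**Lemma 3.** *Suppose that there are $\eta$-good boxes for a sequence $\eta\to0$, possibly from different codes. Then, along a subsequence, $\hat\Sigma^A\to\Sigma^A$ for all $A$, where the $\Sigma^A$ come from a layering satisfying (6). If the codes have order $k$, so does the layering.*

*Proof.* Under the uniform law on $[s]^{m+n}$, the coordinates of $a$ are independent. Let $E_j$ denote averaging over $a_j$. For $S\subseteq[m+n]$, put

$$
F^{(S)}=\prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j\,F,\qquad
\hat K_S=\operatorname{avg}_a\langle F^{(S)}\rangle\succeq0.
$$

The operators in this formula are mutually orthogonal projections that sum to the identity. Since $F_A=\sum_{S\subseteq A}F^{(S)}$, we have

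$$
\hat\Sigma=\sum_S\hat K_S,\qquad \hat\Sigma^A=\hat\Sigma-\sum_{S\subseteq A}\hat K_S.
$$

The rows of terminal $i$ in $F^{(S)}$ vanish unless $S\subseteq V_i\cup\{m+i\}$. For $S\subseteq[m]$, the matrix $\hat K_S$ therefore has the support required in (3). Every other $\hat K_S$ is supported on a single terminal, so $\hat D=\sum_{S\not\subseteq[m]}\hat K_S$ is block diagonal.

All these matrices are bounded. Pass to a subsequence along which they converge, to limits $K_S$ and $D$.

- Inequality (14) with $A=J=\emptyset$ and $T=[n]$ gives $|\Sigma-K_\emptyset|\ge|\Sigma|$. Since $0\preceq K_\emptyset\preceq\Sigma$, we get $K_\emptyset=0$.
- With $A=[m]$ and the same $(J,T)$, it gives $D\succ0$.

The limit is thus a layering, and (14) becomes (6). For a code of order $k$, we have $F^{(S)}=0$ whenever $S\subseteq[m]$ and $|S|>k$. ∎

**Completion of the proof.** Suppose that the conclusion of part 2 fails for $R$. Fix $\eta>0$ and take $c$ from Lemma 2. There are then arbitrarily long codes with rates $R_j+c/2$ and error $\varepsilon<1-e^{-cN/2}$.

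For each requirement, let $\mathcal E_{J,T}$ be the positive set in a Hahn decomposition of

$$
q_{W_J\mathbf X_T}-e^{cN}\,q_{W_J}\times p_T^N.
$$

Its measure under $q_{W_J}\times p_T^N$ is at most $e^{-cN}$. Its $q$-probability is therefore at most $e^{-cN}$ plus the corresponding term of (2).

Let $G$ be the event that $(W_J,\mathbf X_T)\notin\mathcal E_{J,T}$ for every requirement. Then (15) holds, and for large $N$,

$$
q(G)\ge1-\varepsilon-|\mathcal P|e^{-cN}\ge e^{-cN}.
$$

Lemma 2 supplies an $\eta$-good box. Since $\eta$ was arbitrary, Lemma 3 gives $R\in\mathcal R$. For codes of order $k$, it gives $R\in\mathcal R_k$. ∎

## Appendix C: Proof of Theorem 2

Take a layering of order one. For $j\notin A$,

$$
\mathcal I(A\cup\{j\})-\mathcal I(A)=-\tfrac12\log\big|\mathrm{Id}-K_j^{1/2}(\Sigma^A)^{-1}K_j^{1/2}\big|.
$$

This increment is nondecreasing in $A$, because $\Sigma^A$ decreases as $A$ grows. Define

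$$
R_j^*=\mathcal I([j])-\mathcal I([j-1]). \tag{18}
$$

For every $A$,

$$
R^*(A)\ge\sum_{j\in A}\big[\mathcal I(A\cap[j])-\mathcal I(A\cap[j-1])\big]=\mathcal I(A).
$$

Hence $R^*\in\mathcal R_1$, and $\sum_j\lambda_jR_j^*=\sum_j(\lambda_j-\lambda_{j+1})\mathcal I([j])$.

Now let $R\in\mathcal R$, with a layering $(K_S)$ satisfying (6). Put

$$
K_j'=\sum_{S:\ \max S=j}K_S.
$$

This is a layering of order one with the same values $\mathcal I([j])$. Its point (18) satisfies

$$
\sum_j\lambda_jR_j^*=\sum_j(\lambda_j-\lambda_{j+1})\mathcal I([j])
\le\sum_j(\lambda_j-\lambda_{j+1})R([j])=\sum_j\lambda_jR_j.
$$

This proves (8). After relabeling the sources, the argument applies to every nonnegative weight vector. No such vector can therefore separate $R$ from $\mathcal R_1$. Since $\mathcal R_1$ is closed, convex and upward closed, $R\in\mathcal R_1$. ∎

## Appendix D: Proof of Theorem 3

Let $A_k$ be the set of hidden nodes in layers $k,\dots,L$. Put $I_k=I(Y^{(k)};X)$ and $I_{L+1}=0$.

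**Achievability.** Write each non-root variable as a multiple of its parent plus an independent innovation, and regard the root variable as its own innovation. Let $K_v$ be the covariance contributed to $X$ by the innovation at the hidden node $v$. Let $D$ be the covariance of the leaf innovations.

This is a layering of order one, with $\Sigma^{A_k}=\operatorname{Cov}(X\mid Y^{(k)})$. Order the nodes from the top layer down. The point (18) then has total rate $I_k-I_{k+1}$ in layer $k$.

The signs needed by a node can instead be supplied by any of its ancestors. Serve the layers from the top down. By (9), the rate still unused in layers $k,\dots,L$ always covers the demand $I_k-I_{k+1}$. Let every node of layer $k$ draw on those layers in the same proportions. This gives the required division.

**Converse.** Take any layering. If $S\not\subseteq A_k$, then $S$ contains a node below layer $k$. The matrix $K_S$ is then supported within one group $X_{\downarrow u}$, with $u$ in layer $k-1$. Thus $\Gamma=\Sigma^{A_k}$ is block diagonal over these groups, and $\Gamma\preceq\Sigma$.

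Change coordinates within each group so that

$$
X_{\downarrow u}=\sigma_uY_v\,(1,0,\dots,0)^{\mathsf T}+Z_u.
$$

Here $v$ is the parent of $u$, and the $Z_u$ are independent standard Gaussian vectors, independent of $Y^{(k)}$. This change preserves ratios of determinants, and now $I_k=\frac12\log|\Sigma|$.

We use the polygon certificate known for stars [8], [23]. Since no branch is dominant, the lengths $\sigma_u$ of the children of each node form a closed polygon. Choose unit vectors $e_u\in\mathbb R^2$ with $\sum_u\sigma_ue_u=0$ in each family of siblings.

Let $\Lambda$ be the identity matrix, except that the entry between the first coordinates of siblings $u,u'$ is $e_u^{\mathsf T}e_{u'}$. Then $\Lambda\succeq0$, its diagonal blocks are identities, and

$$
\operatorname{tr}\Lambda\Sigma=d+\sum_{v\text{ in layer }k}\Big\|\sum_{u\text{ child of }v}\sigma_ue_u\Big\|^2=d.
$$

Consequently,

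$$
\log|\Gamma|\le\operatorname{tr}\Gamma-d=\operatorname{tr}\Lambda\Gamma-d\le\operatorname{tr}\Lambda\Sigma-d=0.
$$

So $\mathcal I(A_k)\ge I_k$, and Theorem 1 gives (9). ∎

## Appendix E: Proof of Theorem 4

**Achievability.** Take a layering satisfying (10) and use the Gaussian code of Appendix A, Step 1, with rates $R_j+\eta$. By the law of large numbers, we can choose codebooks for which $\varepsilon\to0$ and, in $q$-probability,

$$
\langle\mathbf X-\mu_A(W)\rangle\to\Sigma^A,\qquad \langle\mu_A(W)\rangle\to\Sigma-\Sigma^A.
$$

Encode the true source with the posterior $q_{W|\mathbf X}$, which is the likelihood encoder [24]. The resulting joint law is within $\varepsilon$ of $q$ in total variation. In particular, $W$ is within $\varepsilon$ of uniform. By continuity of entropy, the descriptions are asymptotically independent.

Let $g_A=\mu_A$ when $\operatorname{tr}\langle\mu_A\rangle\le\operatorname{tr}\Sigma$, and let $g_A=0$ otherwise. The matrices $\langle\mathbf X-g_A\rangle$ converge in probability to $\Sigma^A$. Their traces are at most $2\operatorname{tr}\langle\mathbf X\rangle+2\operatorname{tr}\Sigma$, so they are uniformly integrable and their expectations also converge. Finally, let $\eta\to0$ slowly with $N$.

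**Converse.** Let $\mathcal L$ be the set of layerings with $\mathcal I(A)\le R(A)$ for all $A$. It is nonempty, compact and convex. Suppose that $(R,\Delta)$ is achievable with asymptotically independent descriptions, but that (10) fails. Separation gives matrices $\Lambda_A\succeq0$ and a number $\theta$ with

$$
\sum_A\operatorname{tr}\Lambda_A\Delta_A<\theta<\min_{\mathcal L}\sum_A\operatorname{tr}\Lambda_A\Sigma^A. \tag{19}
$$

Represent the conditional law of the source given the descriptions as $\mathbf X=F(W,Z)$, with $Z$ uniform on $[0,1]$ and independent of $W$. Let $P$ be the law of $(W,Z)$, and let $q$ be the product of its $m+1$ marginals. Under $q$, the map $F$ is a synthesis code with one terminal. The ratio $\psi=dP/dq$ satisfies

$$
E_P\log\psi=\sum_jH(W_j)-H(W_{[m]})=o(N).
$$

Put $\Phi=\sum_A\operatorname{tr}\Lambda_A\langle\mathbf X-g_A(W_A)\rangle\ge0$. By (19) and Markov's inequality, $P(\Phi\le\theta)\ge\delta$ for some $\delta>0$ and all large $N$.

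Fix $\eta>0$, take $c$ from Lemma 2 with nothing hidden, and set

$$
G=\{\Phi\le\theta,\ \ e^{-cN}\le\psi\le e^{cN/2}\}.
$$

We have $P(\psi<e^{-cN})\le e^{-cN}$. Also $P(\psi>e^{cN/2})\to0$, because $E_P(\log\psi)_+\le E_P\log\psi+1$. Hence $P(G)\ge\delta/2$ for large $N$.

The upper bound on $\psi$ gives $q(G)\ge\frac\delta2e^{-cN/2}\ge e^{-cN}$. The lower bound gives

$$
q(G\cap\{\mathbf X\in\mathcal E\})\le e^{cN}P(\mathbf X\in\mathcal E)=e^{cN}p^N(\mathcal E).
$$

By Lemma 2, $G$ contains an $\eta$-good box. On this box, $g_A$ is a function of $a_A$. Orthogonality of conditional expectation therefore gives $\operatorname{avg}_a\langle F^a-g_A\rangle\succeq\hat\Sigma^A$. Averaging $\Phi\le\theta$ over the box yields

$$
\sum_A\operatorname{tr}\Lambda_A\hat\Sigma^A\le\theta.
$$

Let $\eta\to0$. Lemma 3 produces a layering in $\mathcal L$ that contradicts (19).

**Scalar sources.** Condition (11) gives (10) on taking $K_{\{j\}}=k_j$ and all other layers zero. Conversely, suppose that (10) holds, and put

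$$
\alpha(A)=\sum_{\emptyset\ne S\subseteq A}K_S,\qquad \beta(A)=1-e^{-2R(A)}.
$$

The function $\alpha$ is supermodular because $K_S\ge0$. The function $\beta$ is submodular by concavity. Both vanish at the empty set, and $\alpha\le\beta$.

Frank's separation theorem [25] states that under these conditions some vector $k$ satisfies $\alpha(A)\le\sum_{j\in A}k_j\le\beta(A)$ for all $A$. Here $k_j\ge\alpha(\{j\})\ge0$ and $\alpha(A)\ge1-\Delta_A$. This proves (11).

**No excess sum rate.** For arbitrary descriptions meeting the constraints, the Gaussian maximum entropy bound gives

$$
H(W_{[m]})\ge I(\mathbf X;W_{[m]})\ge\frac N2\log\frac{|\Sigma|}{|\Delta_{[m]}|}-o(N)=NR([m])-o(N).
$$

Also $\sum_jH(W_j)\le NR([m])+o(N)$. The descriptions are therefore asymptotically independent, and the characterization above applies. ∎
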